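\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\hd}{\hat{d}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Sharp Overestimate Bounds for Monotonic Filtering in Synchronous Distributed Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed collection sums the values held in a network at its source devices, and can count a value many times while adapting to a change. Zainab, Audrito, Dasgupta and Beal proved that with monotonic filtering, a count of $N$ devices never exceeds $2N$ after one switch of the source, provided that the graph is fixed and the old source is farthest from the new one. This paper sharpens and extends that bound, retaining synchronous rounds, hop-count distances and a stabilized, connected initial network. On a fixed graph, the worst-case count after one switch between sources $h\ge1$ hops apart is exactly $\max\{N,2N-\lceil 3h/2\rceil\}$. After any $K$ source switches, link insertions and link deletions that isolate no device, the count is at most $(K+1)N$, however the changes are timed. For $N\ge 3K+2$ this is attained up to an additive $O(K^2)$, so repeated switching can cause quadratic overestimates despite the filter. In the same model, one additional counter per device removes all overestimates.
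\end{abstract}

\section{Introduction}

This paper determines how large the overestimates of distributed collection can be under \emph{monotonic filtering}. In collection, each device estimates its distance to a set of sources, picks a neighbor that appears closer, and sends it a partial sum. The scheme is a basic block of aggregate computing \cite{viroli}, and is also used in network monitoring \cite{gap}. It gives the correct total once the network has settled. Before that, one value can reach a source along several paths at once, and the source then reports resources that do not exist.

These transients have been studied from several sides. Errors of spanning-tree collection are analyzed in \cite{moerror}, an approximate model of the mean count under random churn is developed in \cite{churn}, and collection strategies for mobile devices are proposed in \cite{list}. The work closest to ours is by Zainab, Audrito, Dasgupta and Beal. In \cite{line} they showed that one source switch on a line graph causes a quadratic overestimate, and introduced monotonic filtering to remove it. In \cite{zadb} they treated a general fixed graph with $N$ devices of unit value, and bounded every partial sum by $2N$. To our knowledge this remains the best bound for the filter. It covers a single switch, made after stabilization, in which the old source is a farthest device from the new one. No matching example was given, and the averaged simulations in \cite{zadb} show no overestimate with the filter. The ability of the filter to avoid overestimates under persistent perturbations was raised there as a topic for future work.

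We work in the same setting of synchronous rounds, unit link lengths and a stabilized start. Stated for unit values, the results are as follows.
\begin{itemize}
\item On a fixed connected graph, one switch between source sets $h\ge1$ hops apart gives partial sums of at most
\[ \max\{N,\,2N-\lceil 3h/2\rceil\}. \]
For every $N>h$, some graph and some tie-breaking rule attain this value, even under the hypotheses of \cite{zadb} (Theorems \ref{tone} and \ref{tlower}).
\item After $K$ arbitrarily timed source switches, link insertions and link deletions that isolate no device, every partial sum is at most $(K+1)N$ (Theorem \ref{tmain}). The coefficient $K+1$ is optimal for each $K$. On fixed graphs with unrestricted switching, the worst case is $\Theta(N^2)$ (Theorems \ref{tfixed} and \ref{tlower}).
\item With one more integer stored at each device, and no additional communication, the bound becomes $N$ for any number of such changes. The total is again exact once the changes stop, if every device can reach a source (Theorem \ref{tgate}).
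\end{itemize}
The proofs rest on an invariant: when the filter lets data pass, the sum of the time and the distance estimate is conserved. Overcounting thus becomes a question about distance estimates alone. We answer it using the classical description of Bellman--Ford iterates by walks \cite{bellman}. From \cite{zadb} we take the idea of bounding the total over a whole layer of devices.

Section \ref{sprel} sets up the model and Section \ref{sdist} studies the distance estimates. Section \ref{smain} proves the general bound and Section \ref{sone} the bound for one switch. Section \ref{slower} gives matching examples, Section \ref{sgate} adds the counter, and Section \ref{sconc} closes with open questions.

\section{Preliminaries}\label{sprel}
The devices form a set $V$ of $N\ge2$ nodes. In round $t\in\mathbb Z$ they are joined by an undirected graph $G(t)=(V,E(t))$, in which $\cN_t(i)$ is the set of neighbors of $i$, and the sources form a set $S(t)\subseteq V$. Node $i$ holds a value $v_i\ge0$. The quantity to be collected is
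\[ M=\sum_{i\in V}v_i . \]
We speak of \emph{unit values} when every $v_i$ is $1$, so that $M=N$.

\subsection{Collection with Monotonic Filtering}
Distances are estimated by the Adaptive Bellman--Ford algorithm \cite{viroli,abf}:
\begin{equation}\label{eabf}
\hd_i(t)=\begin{cases}0& i\in S(t),\\
1+\min_{j\in\cN_t(i)}\hd_j(t-1)&\text{otherwise.}\end{cases}
\end{equation}
The \emph{constraining node} $c_i(t)$ is $i$ itself if $i\in S(t)$, and a minimizing $j$ otherwise. Our upper bounds hold however ties are broken. Monotonic filtering \cite{line} defines the children of $i$ by
\begin{equation}\label{echild}
\begin{split}
C_i(t)=\{j\in\cN_t(i):\ &c_j(t-1)=i,\\ &\hd_j(t-1)=\hd_i(t)+1\}.
\end{split}
\end{equation}
On a fixed graph the requirement $j\in\cN_t(i)$ is automatic. The partial sums, or \emph{accumulates}, obey
\begin{equation}\label{eacc}
a_i(t)=v_i+\sum_{j\in C_i(t)}a_j(t-1).
\end{equation}

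\subsection{The Known Bound}
The following is the bound to be improved. Our proofs do not use it.

\begin{theorem}[{\cite[Theorem 2]{zadb}}]\label{tknown}
Consider a fixed connected graph with unit values, in steady state at $t=0$ with the single source $p$. Let $q$ be the only source for $t\ge1$, and suppose that $p$ is a farthest node from $q$, at distance $D-1$. Then $a_i(t)\le2N$ for all $i$ and $t$.
\end{theorem}

The theorem in \cite{zadb} also shows that nodes not yet reached from $q$ have accumulates of at most $N$. Thus the bound $2N$ matters only at the nodes already reached, and in particular at $q$.

\subsection{Definitions and Assumptions}
The next assumption is in force throughout.

\begin{assumption}\label{amain}
No $G(t)$ has an isolated node. For $t\le0$ we have $G(t)=G(0)$ and $S(t)=S(0)\ne\varnothing$, the graph $G(0)$ is connected, and $\hd_i(t)$ is the hop distance from $i$ to $S(0)$. Equations \eqref{eabf}--\eqref{eacc} hold for all $t$.
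\end{assumption}

After round $0$ the graph may become disconnected, and the source set is arbitrary.

\begin{definition}[Changes]
A \emph{switch} occurs in round $t$ if $S(t)\ne S(t-1)$. It is an \emph{activation} if $S(t)\not\subseteq S(t-1)$. Each link of $E(t)\setminus E(t-1)$ is an \emph{insertion} in round $t$, and each link of $E(t-1)\setminus E(t)$ is a \emph{deletion} in round $t$. For an interval $I$ of rounds, $K(I)$ is the total number of switches, insertions and deletions in $I$. Further, $\alpha(I)$ is the number of activations and $\beta(I)$ the number of insertions in $I$.
\end{definition}

A switch counts once, regardless of how many sources it affects.

\begin{definition}[Stamps, levels and layer sums]
The \emph{stamp} of node $i$ in round $t$ is $\tau_i(t)=t-\hd_i(t)$, and its \emph{level} is $t+\hd_i(t)$. For an integer $x\ge0$, the \emph{layer sum} is
\[ A_x(t)=\sum_{i:\,\hd_i(t)=x}a_i(t). \]
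\end{definition}

A bound on all layer sums applies to every accumulate, and also to the total $A_0(t)$ held by the sources.

\begin{definition}[Routes]
A \emph{route} to $(j,s)$ with \emph{departure} $\theta\le s$ is a sequence of nodes $w(\theta),\dots,w(s)=j$ such that $w(\theta)\in S(\theta)$ and $\{w(u-1),w(u)\}\in E(u)$ for $\theta<u\le s$. It \emph{crosses} that link in round $u$, and its length is $s-\theta$. \emph{Advancing} $w$ by $\sigma$ gives the same sequence of nodes visited $\sigma$ rounds earlier, which need not be a route.
\end{definition}

\section{Distance Estimates Under Change}\label{sdist}
The aim of this section is to bound how often a node can return to the same level. We begin with the usual description of \eqref{eabf} by walks.

\begin{lemma}\label{lroute}
Under Assumption \ref{amain} the following hold.

(i) If $\{y,z\}\in E(u)$, then $\tau_y(u)\ge\tau_z(u-1)$, with equality if $z=c_y(u)$.

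(ii) The least length of a route to $(j,s)$ is $\hd_j(s)$. Equivalently, the latest departure is $\tau_j(s)$. Following constraining nodes backwards from $(j,s)$ gives a shortest route, and stamps are constant along every shortest route.
\end{lemma}
\begin{proof}
Part (i) restates \eqref{eabf}. A route starts with stamp equal to its departure, and by (i) stamps do not decrease along it. So the departure is at most $\tau_j(s)$, and equality forces the stamps to be constant. Following constraining nodes backwards keeps the stamp and lowers the estimate by one at each step. It therefore reaches a source in round $\tau_j(s)$.
\end{proof}

We next trace each increase of an estimate back to a change. If $\{y,z\}$ is deleted in round $u+1$, call $\min\{\tau_y(u),\tau_z(u)\}$ the \emph{mark} of that deletion.

\begin{lemma}\label{lrise}
Under Assumption \ref{amain}, suppose $\hd_i(t+1)>\hd_i(t)$, and let $\theta=\tau_i(t)$. Then there is a switch in round $\theta+1$, or a deletion with mark $\theta$ in one of the rounds $\theta+1,\dots,t+1$.
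\end{lemma}
\begin{proof}
Take the least $u\in[\theta,t]$ for which some node $y$ has $\tau_y(u)=\theta$ and $\hd_y(u+1)>\hd_y(u)$. If $y\in S(u)$, then $u=\theta$ and $y\notin S(\theta+1)$, which gives the switch.

Otherwise $u>\theta$, and $z=c_y(u)$ has $\tau_z(u-1)=\theta$. By the minimality of $u$,
\[ \hd_z(u)\le\hd_z(u-1)=\hd_y(u)-1 . \]
If $\{y,z\}$ were in $E(u+1)$, this would give $\hd_y(u+1)\le\hd_y(u)$. Hence the link is deleted in round $u+1$. Its mark is $\theta$, as $\tau_z(u)>\tau_y(u)=\theta$.
\end{proof}

The central lemma charges every repetition of a level to a different change.

\begin{lemma}\label{llevel}
Under Assumption \ref{amain}, suppose node $j$ has the same level $L$ in rounds $s_0<s_1<\dots<s_n$. Then, with $I=[\tau_j(s_0)+2,\,s_n]$,
\[ n\le\min\{K(I),\ \alpha(I)+2\beta(I)\}. \]
\end{lemma}
\begin{proof}
Put $\theta_b=\tau_j(s_b)=2s_b-L$. For $1\le b\le n$, fix a shortest route $w_b$ to $(j,s_b)$. Its advance by $s_b-s_{b-1}$ is not a route, since it would reach $(j,s_{b-1})$ with departure $\theta_{b-1}+s_b-s_{b-1}>\theta_{b-1}$. Let $\sigma_b$ be the largest integer such that the advances of $w_b$ by $0,1,\dots,\sigma_b$ are all routes. Then $\sigma_b<s_b-s_{b-1}$, and so
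\begin{equation}\label{egap}
\theta_{b-1}+2\le\theta_b-\sigma_b\le\theta_b .
\end{equation}
As the advance by $\sigma_b+1$ is not a route, one of two things happens.
\begin{itemize}
\item The first node of $w_b$ becomes a source in round $\theta_b-\sigma_b$, so that this round has an activation.
\item In some round $u_b$ the route $w_b$ crosses a link that is inserted in round $u_b-\sigma_b$ and is present from then through round $u_b$.
\end{itemize}
Choose one such activation or insertion, and say that it \emph{blocks} $b$. By \eqref{egap} it occurs in $I$, and no activation blocks two indices.

\smallskip\noindent\textbf{Indices blocked by the same insertion:}
Suppose the insertion of $\{y,z\}$ in round $\iota$ blocks both $b$ and $b'$, where $b<b'$. For $\iota-1\le u\le u_b$, let $\zeta(u)$ alternate between $y$ and $z$, ending with $\zeta(u_b)=w_b(u_b)$. The link is present in rounds $\iota,\dots,u_b$, so Lemma \ref{lroute} gives
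\begin{equation}\label{ezig}
\tau_{\zeta(u)}(u)\le\theta_b\qquad(\iota-1\le u\le u_b).
\end{equation}
The advance of $w_{b'}$ by $\sigma_{b'}$ crosses the link in round $\iota$, say from $y$ to $z$. By \eqref{egap} its departure exceeds $\theta_b$, so $\tau_y(\iota-1)>\theta_b$. Thus \eqref{ezig} forces $\zeta(\iota-1)=z$ and $\zeta(\iota)=y$, whence
\begin{equation}\label{elow}
\tau_z(\iota-1)\le\theta_b,\qquad\tau_y(\iota)\le\theta_b .
\end{equation}
If $\sigma_{b'}\ge1$, the advance of $w_{b'}$ by $\sigma_{b'}-1$ visits $y$ in round $\iota$ and departs after $\theta_b$, contradicting \eqref{elow}. Therefore $\sigma_{b'}=0$ and $\tau_y(\iota-1)=\theta_{b'}$.

This has two consequences. First,
\[ \theta_{b'}=\max\{\tau_y(\iota-1),\tau_z(\iota-1)\}, \]
so the insertion determines $b'$. It thus blocks at most two indices, and $n\le\alpha(I)+2\beta(I)$. Second, $\tau_y(\iota)<\tau_y(\iota-1)$, so $\hd_y(\iota)>\hd_y(\iota-1)$. By Lemma \ref{lrise} there is a switch in round $\theta_{b'}+1$ or a deletion with mark $\theta_{b'}$. In either case this change occurs in $[\theta_{b'}+1,\iota]\subseteq I$.

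\smallskip\noindent\textbf{Proof that $n\le K(I)$:}
Charge each index to the change that blocks it, with one exception: the larger of two indices blocked by the same insertion is charged to the switch or deletion just found. No insertion is charged twice. A deletion charged by $b$ has mark $\theta_b$, so no deletion is charged twice. A switch charged by $b$ occurs in $[\theta_{b-1}+2,\theta_b+1]$. These intervals are disjoint, so no switch is charged twice.
\end{proof}

\section{Accumulates Under Repeated Change}\label{smain}
To pass from estimates to accumulates, we follow the individual terms of \eqref{eacc}. In each round, every node $j$ creates a \emph{token} of weight $v_j$. A token that is at $j$ in round $u-1$ moves to $i$ in round $u$ if $j\in C_i(u)$, and disappears if there is no such $i$. There is at most one such $i$, namely $c_j(u-1)$. The \emph{height} and the level of a token are the current estimate and level of the node holding it.

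\begin{lemma}\label{ltoken}
Under Assumption \ref{amain} the following hold.

(i) The accumulate $a_i(t)$ is the total weight of the tokens at $i$ in round $t$.

(ii) Each move lowers the height of a token by one and preserves its level.

(iii) If a token moves to $i$ in round $u$, then $\hd_i(u-2)=\hd_i(u)$.
\end{lemma}
\begin{proof}
Part (ii) is the last condition in \eqref{echild}. Part (i) follows by unrolling \eqref{eacc}. The unrolling terminates, since each step back raises the estimate by one, and estimates are below $N$ in rounds $u\le0$. For (iii), a child $j\in C_i(u)$ is not a source in round $u-1$, and so
$\hd_i(u-2)+1=\hd_j(u-1)=\hd_i(u)+1$.
\end{proof}

Given $t$ and $x$, call a token \emph{counted} if it is present with height $x$ in round $t$. Let $\mu_j$ be the number of counted tokens created by $j$. Then
\begin{equation}\label{emu}
A_x(t)=\sum_{j\in V}\mu_jv_j ,
\end{equation}
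and every counted token has level $t+x$. Our first main result follows.

\begin{theorem}\label{tmain}
Under Assumption \ref{amain}, for all $t$ and $x$, and with $I=[1,t]$,
\[ A_x(t)\le\bigl(1+\min\{K(I),\,\alpha(I)+2\beta(I)\}\bigr)M . \]
If no estimate up to round $t$ exceeds $H$, the same holds with $I=[t-2H+2,\,t]$.
\end{theorem}
\begin{proof}
If $\mu_j\ge1$, apply Lemma \ref{llevel} to the rounds $s_0<\dots<s_n\le t$ in which $j$ created its counted tokens, so that $\mu_j=n+1$. There are no changes before round $1$, and \eqref{emu} gives the first claim. For the second, $\tau_j(s_0)=t+x-2\hd_j(s_0)\ge t-2H$.
\end{proof}

In particular, deleting links and removing sources cannot by themselves cause an overestimate. On a fixed graph, the window of relevant switches can be bounded by the diameter alone. Part (ii) below extends the line graph result of \cite{line} to all trees and all switching schedules.

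\begin{theorem}\label{tfixed}
Under Assumption \ref{amain}, suppose the graph is fixed and has diameter $\Delta$.

(i) If $k$ switches occur in $[t-4\Delta-2,\,t]$, then
\[ A_x(t)\le\min\{k+1,\,2\Delta+3\}\,M . \]

(ii) If the graph is a tree, then $a_i(t)\le M$ for all $i$ and $t$.
\end{theorem}
\begin{proof}
We use the standard fact that a walk of length $r\ge2\Delta+2$ can be replaced by one of length $r-2$ with the same ends. To see this, split it into two parts, each longer than $\Delta$. Replace one part by a shortest path if this preserves parity, and replace both otherwise. Then pad the result by going back and forth along a link.

Suppose a token moves to $y$ in round $u$, and let $r=\hd_y(u)$. If $r\ge2\Delta+2$, shortening a shortest route to $(y,u)$ by two gives a route to $(y,u-2)$ with the same departure. Then $\hd_y(u-2)\le r-2$, contrary to Lemma \ref{ltoken}(iii). So a token that ever moves is created with height at most $2\Delta+2$.

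If $\mu_j\ge2$, the earliest counted token of $j$ has moved. Its later counted tokens are created with distinct smaller heights, so $\mu_j\le2\Delta+3$. Moreover, the earliest one is created in a round $s_0$ with $\tau_j(s_0)\ge t-4\Delta-4$. Lemma \ref{llevel} gives $\mu_j\le k+1$, proving (i).

For (ii), a token at $y$ in both rounds $u-2$ and $u$ would give $\hd_y(u)=\hd_y(u-2)-2$, again contrary to Lemma \ref{ltoken}(iii). So tokens never backtrack. In a tree there is only one such walk from $j$ to $i$, and its length determines when a token of $j$ that is at $i$ in round $t$ was created.
\end{proof}

For later use we record when tokens are sure to arrive.

\begin{lemma}\label{ldeliver}
Under Assumption \ref{amain}, suppose the graph and the source set are constant during $[L-2r,L]$, and let $q_j$ be the distance from $j$ to the sources in that period. If $q_j\le r$, then $\hd_j(L-q_j)=q_j$, and every token at $j$ in round $L-q_j$ is at a source in round $L$.
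\end{lemma}
\begin{proof}
A route to $(j,L-q_j)$ of length at most $q_j$ lies within the given period. Such routes are therefore exactly the shortest paths from the sources to $j$, and $\hd_j(L-q_j)=q_j$. If $q_j\ge1$, then $i=c_j(L-q_j)$ lies on one of them, so $q_i=q_j-1$. Hence $\hd_i(L-q_i)=q_j-1$ and $j\in C_i(L-q_i)$. The result follows by induction on $q_j$.
\end{proof}

\section{Accumulates After One Switch}\label{sone}
For a single switch, Theorem \ref{tmain} gives $2N$ with no condition on the positions of the sources. We now find the exact bound.

\begin{assumption}\label{aone}
Assumption \ref{amain} holds, with a fixed graph and unit values. Further, $S(t)=P$ for $t\le0$ and $S(t)=Q$ for $t\ge1$, where $P$ and $Q$ are nonempty sets at distance $h\ge1$.
\end{assumption}

Write $p_i$ and $q_i$ for the distances from $i$ to $P$ and to $Q$. Fix $t\ge1$ and $x\ge0$. Put $L=t+x$, and define the integer $r$ by
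\[ L\in\{2r+1,\,2r+2\}. \]
Let $B$ be the set of nodes joined to $P$ by a walk of length exactly $r$. By padding, a shorter walk of the same parity also places a node in $B$. The next lemma describes the heights that occur at level $L$.

\begin{lemma}\label{lheight}
Under Assumption \ref{aone}, suppose $\hd_i(L-m)=m$.

(a) If $m\le r$, then $m=q_i$.

(b) If $m\ge r+1$, then $p_i\le m$, with equality if $m\ge r+2$.

(c) If $m>q_i$, then $m+q_i\ge L$.

(d) If $m=r+1$ and $L=2r+1$, then $i\notin B$.
\end{lemma}
\begin{proof}
A shortest route to $(i,L-m)$ departs in round $L-2m$. It starts in $Q$ if $m\le r$, and in $P$ otherwise. This gives $q_i\le m$ in (a) and $p_i\le m$ in (b).

If $m+q_i<L$, a shortest path from $Q$ arriving in round $L-m$ departs after round $0$. It is then a route, and $m\le q_i$. This proves (c). It also completes (a), where $m+q_i\le2r<L$.

If $m\ge r+2$ and $p_i<m$, there is a walk from $P$ to $i$ of length $m-1$ or $m-2$. Arriving in round $L-m$, it departs no later than round $L-2m+2\le0$. It is thus a route shorter than $m$, which is impossible. This proves (b).

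In (d), a walk of length $r$ from $P$ would be a route to $(i,r)$, whereas $\hd_i(r)=r+1$.
\end{proof}

Call a counted token \emph{new} if it was created with height at most $r$, and \emph{old} otherwise. By (a) and (b), a node creates at most one of each kind. Call $i$ \emph{doubled} if $\mu_i=2$.

\begin{lemma}\label{ldouble}
Under Assumption \ref{aone} the following hold.

(i) If $q_i\ne r$ and $p_i+q_i\le2r$, then $i$ is not doubled.

(ii) If $i$ is doubled and $p_i\le r+1$, then $q_i=r$, $L=2r+1$ and $i\notin B$. In particular, no node of $B$ is doubled.
\end{lemma}
\begin{proof}
Let $i$ be doubled, and let its old token be created with height $m$. By Lemma \ref{lheight}(a) and (c), we have $q_i\le r$ and $m+q_i\ge L\ge2r+1$. If $q_i<r$, then $m\ge r+2$, so $m=p_i$ and $p_i+q_i>2r$. This proves (i). If $p_i\le r+1$, then $m=r+1$ by (b). Hence $q_i=r$ and $L=2r+1$, and (d) applies.
\end{proof}

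We can now prove the second main result.

\begin{theorem}\label{tone}
Under Assumption \ref{aone}, for all $t$ and $x$,
\[ A_x(t)\le\max\bigl\{N,\ 2N-\lceil3h/2\rceil\bigr\}. \]
\end{theorem}
\begin{proof}
If $t\le0$, or if no node is doubled, then $A_x(t)\le N$. So let $t\ge1$ and let $j$ be doubled. Define the deficits
\[ \delta_e=\sum_{i:\,q_i=e}(2-\mu_i)\ge0, \]
so that $A_x(t)=2N-\sum_e\delta_e$. We will show that $\delta_e\ge1$ for $0\le e\le h$, and that at least $\lceil h/2\rceil-1$ of these deficits are at least $2$. This suffices, since
\[ (h+1)+(\lceil h/2\rceil-1)=\lceil3h/2\rceil. \]

\smallskip\noindent\textbf{The passage of old tokens:}
Since $j$ has a new token, $x\le r$. Every old token therefore moves from height $r+1$ to height $r$ in round $L-r$, say from $z$ to $y$. By Lemma \ref{lheight}(a), $q_y=r$. By Lemma \ref{ltoken}(iii), $\hd_y(L-r-2)=r$, and the corresponding route departs in round $L-2r-2\le0$. Hence $y\in B$.

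It follows that
\begin{equation}\label{ezero}
\mu_i=0\quad\text{if } q_i\ge r+2\text{ and }p_i\le r+1 .
\end{equation}
Indeed, such a node has no new token. By Lemma \ref{lheight}(b), an old token of $i$ would be created with height $r+1$. It would then move directly to a node at distance $r$ from $Q$, which is impossible.

From now on, $z$ and $y$ refer to the old token of $j$. We have $h\le p_y+q_y\le2r$. We also have
\begin{equation}\label{enear}
p_y<r\ \Longrightarrow\ q_z=r,\ \ L=2r+1,\ \ z\notin B .
\end{equation}
For if $p_y<r$, then $p_z\le r$. The token cannot have come to $z$ from a neighbor, since by Lemma \ref{lheight}(b) that neighbor would be at distance $r+2$ from $P$. So $z=j$, and Lemma \ref{ldouble}(ii) applies.

\smallskip\noindent\textbf{Deficits of at least one:}
Let $\gamma_0,\dots,\gamma_h$ be a shortest path from $Q$ to $P$, so that $q_{\gamma_e}=e$ and $p_{\gamma_e}=h-e$. By Lemma \ref{ldouble}, neither $y$ nor any $\gamma_e$ with $e\ne r$ is doubled. Thus $\delta_e\ge1$ for $0\le e\le h$.

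\smallskip\noindent\textbf{Deficits of at least two:}
We claim that $\delta_e\ge2$ in each of the following cases.
\begin{itemize}
\item[(I)] $h/2<e\le h$ and $e\notin\{r,r+1\}$.
\item[(II)] $e=h/2<r$ and $p_y<r$.
\end{itemize}
If $e\ge r+2$, then $p_{\gamma_e}\le r$, and $\mu_{\gamma_e}=0$ by \eqref{ezero}. So let $e<r$, and suppose that $\delta_e=1$.

Let $y'$ be the node with $q_{y'}=e$ on a shortest path from $Q$ to $y$. Then $p_{y'}+q_{y'}\le p_y+r\le2r$, so $y'$ is not doubled. As $\delta_e=1$, we get $y'=\gamma_e$. This gives a walk from $P$ to $y$ of length
\[ \lambda=(h-e)+(r-e)\le r . \]
In case (I) we have $\lambda<r$. So $p_y<r$ in both cases, whence $p_z\le r$, and $q_z=r$ by \eqref{enear}. The same argument now shows that a shortest path from $Q$ to $z$ passes through $\gamma_e$. Thus $P$ is joined to $z$ by a walk of length $\lambda$, and also, through $y$, by one of length $\lambda+1$. One of these lengths has the parity of $r$ and is at most $r$. Hence $z\in B$, contradicting \eqref{enear}. The claim is proved.

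\smallskip\noindent\textbf{The two remaining layers:}
The interval $(h/2,h]$ contains $\lceil h/2\rceil$ integers. By (I) we are done unless
\[ h/2<r<h\quad\text{and}\quad\delta_r=\delta_{r+1}=1 . \]
Assume this, and note that $p_{\gamma_r}=h-r<r$.

If $h$ is even, then $h-r$ has the parity of $r$. So $\gamma_r\in B$, and $\gamma_r$ is not doubled. Since $\delta_r=1$, we get $y=\gamma_r$ and $p_y<r$. Case (II) then supplies the one missing index, $e=h/2$.

If $h$ is odd, then $\gamma_{r+1}\in B$. Since $\delta_{r+1}=1$, this node has a counted token. By Lemma \ref{lheight}(a) and (b) it is created with height $r+1$, so $L=2r+2$ by (d). Now \eqref{enear} gives $p_y=r$, so $y\ne\gamma_r$. Also $\gamma_r$ is not doubled, by Lemma \ref{ldouble}(ii). Hence $\delta_r\ge2$, a contradiction.
\end{proof}

Under the hypotheses of Theorem \ref{tknown}, the bound $2N$ thus becomes $\max\{N,2N-\lceil3(D-1)/2\rceil\}$. There is no overestimate when $N\le\lceil3(D-1)/2\rceil$, a range that includes the line graph, where $N=D$.

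\section{Worst-Case Networks}\label{slower}
We now show that Theorem \ref{tone} is exact, and that the coefficient $K+1$ given by Theorem \ref{tmain} cannot be lowered.

\begin{theorem}\label{tlower}
Each of the following occurs under Assumption \ref{amain}, with $N$ nodes, unit values and exactly one source in every round.

(i) For $N>h\ge1$, on a suitable fixed graph with suitable tie-breaking, one switch between sources $h$ hops apart yields a source accumulate of $\max\{N,2N-\lceil3h/2\rceil\}$. The old source is a farthest node from the new one.

(ii) For $K\ge1$ and $N\ge3K+2$, on a suitable fixed graph, $K$ switches yield a source accumulate of at least $(K+1)(N-3K)$, however ties are broken.

(iii) For $K\ge1$ and $N\ge3K+2$, with a fixed source, $K$ insertions yield a source accumulate of at least $(K+1)(N-3K-1)$, however ties are broken.
\end{theorem}
\begin{proof}
\textbf{Proof of (i):}
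If $N\le\lceil3h/2\rceil$, join the sources by a path of length $h$ and attach the other nodes to the new source. The value $N$ occurs in steady state.

Otherwise put $r=\lceil h/2\rceil$, so that $N\ge2r+1$. Take a path $\pi_0,\dots,\pi_{2r}$, with $Q=\{\pi_0\}$ and $P=\{\pi_{2r}\}$. If $h$ is odd, add the link $\{\pi_{r-1},\pi_{r+1}\}$. Join each node of a further set $W$ of size $N-2r-1$ to both $\pi_{r-1}$ and $\pi_r$. Then $\pi_{2r}$ is at distance $h$ from $\pi_0$, and no node is farther. Break ties in favor of $\pi_r$.

Apply Lemma \ref{ldeliver} with $L=2r+1$. Each node $i$ with $q_i\le r$ creates a token of height $q_i$ that is at $\pi_0$ in round $L$. There are $r+1+|W|$ such nodes if $h$ is even, and one more if $h$ is odd.

Next, $\pi_r$ is at distance $r$ from both sources, so $\hd_{\pi_r}(r-1)=\hd_{\pi_r}(r+1)=r$. Let $z\in W\cup\{\pi_{r+1}\}$. A route to $(z,r)$ of length less than $r$ would start at $\pi_0$, but $q_z\ge r$. A route of length $r$ would start at $\pi_{2r}$. This is impossible for $z\in W$, where $p_z=r+1$. For $z=\pi_{r+1}$, such a route would stay on the path $\pi_{r+1},\dots,\pi_{2r}$ of length $r-1$, which parity forbids. Hence $\hd_z(r)=r+1$ and $c_z(r)=\pi_r$, so $z\in C_{\pi_r}(r+1)$. By Lemma \ref{ldeliver}, the $|W|+1$ tokens that these nodes create in round $r$ also reach $\pi_0$ in round $L$.

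The total is $2N-3r$ for even $h$ and $2N-3r+1$ for odd $h$. Both equal $2N-\lceil3h/2\rceil$, which by Theorem \ref{tone} cannot be exceeded.

\smallskip\noindent\textbf{Proof of (ii):}
Take a triangle $y_0,y_1,y_2$, with indices read modulo $3$, and attach a pendant path to each corner. For $0\le r\le K$, let $z_r$ be the node $r$ hops down the path attached to $y_r$, so that $z_0=y_0$. The paths need at most $3K-2$ nodes outside the triangle. Join each of the remaining nodes to all three corners. They form a set $W$ with $|W|\ge N-3K-1$.

Let the source be $z_K$ for $t\le0$, then $z_{K-\lceil t/2\rceil}$ for $1\le t\le2K$, and $z_0$ afterwards. This makes $K$ switches.

Fix $0\le r\le K$ and $w\in W\cup\{y_{r+1}\}$. A route to $(w,2K-r)$ of length $\ell\le r+1$ starts at $z_\rho$, where $\rho=\lfloor(r+\ell)/2\rfloor$. The distance from $z_\rho$ to $w$ is $\rho$ if $w=y_\rho$, and $\rho+1$ otherwise. If $\ell\le r-2$, then $\rho>\ell$. If $\ell\in\{r-1,r\}$, then $\rho=\ell$ and $w\ne y_\rho$. So there is no route with $\ell\le r$. For $\ell=r+1$ we have $\rho=r$, and the only route arrives through $y_r$. Thus
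\begin{equation}\label{etri}
\hd_w(2K-r)=r+1,\qquad c_w(2K-r)=y_r .
\end{equation}
Also $\hd_{y_r}(2K+1-r)=r$. This is clear for $r=0$, and otherwise follows from \eqref{etri} with $r-1$ in place of $r$. Therefore $W\cup\{y_{r+1}\}\subseteq C_{y_r}(2K+1-r)$, and
\[ a_{y_r}(2K+1-r)\ge1+|W|+a_{y_{r+1}}(2K-r). \]
Chaining these inequalities for $r=0,\dots,K$ gives $a_{y_0}(2K+1)\ge(K+1)(N-3K)$.

\smallskip\noindent\textbf{Proof of (iii):}
Take a path $z_0,\dots,z_{3K},\eta$ with source $z_0$, and attach $N-3K-2$ leaves to $\eta$. Put $i_b=3(K-b)$. For $1\le b\le K$, insert the link $\{\eta,z_{i_b}\}$ in round $3b-2$.

Let $0\le b\le K$ and $3b-2\le u\le3b$. A route to $(\eta,u)$ first enters $\eta$ from some $z_i$ with $i\ge i_b$. Hence
\begin{equation}\label{ehub}
\hd_\eta(u)=i_b+1\ge3K-1-u,\qquad c_\eta(u)=z_{i_b}.
\end{equation}
In particular $\hd_\eta(3b-2)=\hd_\eta(3b)$. So all leaves belong to $C_\eta(3b)$, and $a_\eta(3b)\ge N-3K-1$.

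Now let $1\le i\le3K$, and consider a route to $(z_i,3K+1-i)$ that visits $\eta$ in some round $u$. If $u\le3K-i-1$, then $\hd_\eta(u)\ge i$, by \eqref{ehub} and because $\hd_\eta$ does not increase up to round $3K$. If $u=3K-i$, then $z_i$ is a neighbor of $\eta$. So $i=i_b$ and $u=3b$ for some $b$, and $\hd_\eta(u)=i+1$. In both cases the route is longer than $i$. The only shortest route thus runs along the path, and in round $3K+1-i$ the node $z_i$ has estimate $i$ and constraining node $z_{i-1}$.

Consequently, for each $b$, the tokens at $\eta$ in round $3b$ move to $z_{i_b}$ and then down the path, reaching $z_0$ in round $3K+1$. These $K+1$ groups of tokens are disjoint, since none returns to $\eta$.
\end{proof}

For $N\ge6$, taking $K=\lfloor N/6\rfloor$ in (ii) gives an accumulate of at least $N^2/12$. With Theorem \ref{tfixed}, this shows that the worst case on fixed graphs with unrestricted switching is $\Theta(N^2)$. The filter fails here because a partial sum circles the triangle while its height keeps falling, and collects the values of $W$ again at every step.

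\section{Removing Overestimates}\label{sgate}
By Lemma \ref{ltoken}, a value can be counted twice only if its owner repeats a level. A node can avoid this without knowing the round number. Let it keep a counter, with $g_i(t)=\hd_i(t)$ for $t\le0$ and
\begin{equation}\label{ecounter}
g_i(t)=\max\{\hd_i(t),\ g_i(t-1)-1\}.
\end{equation}
Put $\chi_i(t)=1$ if $\hd_i(t)\ge g_i(t-1)$, and $\chi_i(t)=0$ otherwise. Replace \eqref{eacc} by
\begin{equation}\label{egate}
a_i(t)=\chi_i(t)\,v_i+\sum_{j\in C_i(t)}a_j(t-1).
\end{equation}
After its estimate falls, a node thus withholds its own value for a while, but continues to forward the values of others. Levels then act like the epochs of TAG \cite{tag}, in which each sensor reports once per epoch at a time set by its depth. Here the epochs are implicit in the distance estimates.

\begin{theorem}\label{tgate}
Suppose Assumption \ref{amain} holds with \eqref{ecounter} and \eqref{egate} in place of \eqref{eacc}. Then $A_x(t)\le M$ for all $t$ and $x$.

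Suppose further that the graph and the source set are the same in all rounds after $t_0\ge0$, with every node within $R$ hops of a source. Then, with $H=\max_ig_i(t_0)$,
\[ A_0(t)=M\quad\text{for all } t>t_0+H+2R . \]
\end{theorem}
\begin{proof}
Lemmas \ref{ltoken} and \ref{ldeliver} remain valid if $i$ creates a token only when $\chi_i(t)=1$. Induction on \eqref{ecounter} gives
\[ t+g_i(t)=\max_{s\le t}\bigl(s+\hd_i(s)\bigr). \]
So $\chi_i(t)=1$ exactly when the level of $i$ exceeds all of its earlier levels. Each node therefore creates at most one token of each level, and \eqref{emu} gives the first claim.

For the second, let $q_j\le R$ be the final distance from $j$ to the sources. By Lemma \ref{ldeliver}, $j$ has level $t$ in round $t-q_j$, and a token that it creates then is counted in $A_0(t)$. It remains to check that its level is below $t$ in every round $u<t-q_j$.

If $u\le t_0$, the level is at most $t_0+H$. If $t_0<u\le t_0+q_j$, then $\hd_j(u)\le H+u-t_0$, because the largest estimate grows by at most one per round. The level is then at most $t_0+H+2q_j<t$. Finally, if $t_0+q_j<u<t-q_j$, a shortest path from the sources is a route to $(j,u)$, so the level is at most $u+q_j<t$.
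\end{proof}

\section{Conclusion}\label{sconc}
We analyzed monotonic filtering with synchronous rounds, hop-count distances, a stabilized start and no isolated devices. For one switch across $h\ge1$ hops on a fixed graph, the worst-case count is exactly $\max\{N,2N-\lceil3h/2\rceil\}$. In general, each switch or link change adds at most one copy of each value. Repeated switches can realize nearly all of these copies, so the filter alone does not exclude quadratic overestimates. One counter per device excludes overestimates altogether.

These results do not bound underestimates while changes continue. The simulations in \cite{zadb} show that such losses are significant for moving devices, and the counter can increase them. It also remains open whether comparable bounds hold for asynchronous rounds or for unequal link lengths, where the level of a token need not be conserved.

\end{document}
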